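# Quickest Search over Arbitrarily Correlated Sequences: The Exact Approximation Threshold

Claude

*Autonomous unpublished manuscript*

***Abstract*—** Consider $n$ data sequences, each generated by one of two known, mutually absolutely continuous distributions $F_0$ and $F_1$ whose log-likelihood ratio has finite second moments. The set of sequences generated by $F_1$ has an arbitrary prior, and the sequences may be sampled in any order. The goal is to find one such sequence while minimizing the average delay plus $1/c$ times the error probability. This paper determines how closely the optimum can be approached by efficient computation. The answer is

$$\alpha=4\left(\frac{1-\mathbb E\,e^{-H/2}}{1-\mathbb E\,e^{-H}}\right)^2\in(1,4),$$

where $H$ is the first ladder height of the log-likelihood ratio walk under $F_0$. For every prior, a procedure obtained from a convex program, in time polynomial in $n$ and $1/c$, costs at most $\alpha$ times the optimum plus $O(\log(1/c))$. Its ratio to the optimum is at most $\alpha+o(1)$ when $c$ and the marginal probabilities of $F_1$ tend to zero. For every such pair of distributions, approximating the optimal cost within any smaller constant is NP-hard, even in that regime. The constant $\alpha$ tends to 1 as Gaussian or symmetric binary observations become weak.

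***Index Terms*—** Approximation threshold, correlated sequences, ladder heights, quickest search, sequential sampling.

## I. INTRODUCTION

Quickest search asks for one data stream with a desired feature, to be found among many from as few noisy samples as possible. Examples include finding a vacant radio channel and finding a sensor exposed to a contaminant. In such applications the states of the streams are dependent, so a sample from one stream changes the prospects of the others. The basic design question is how to exploit a given dependence structure.

For independent streams the problem is well understood. The optimal rule without revisits was found in [2]. The optimality of sampling the most likely stream was proved for coins in [3] and for general distributions in [4], and the sample complexity was studied in [5]. A second class of results treats scanning, in which exactly one stream has the feature [6]–[8].

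Heydari, Tajer, and Poor [1] introduced quickest search over correlated sequences. Their states form a Markov chain, and their streams are visited in a fixed order. They showed that the optimal rule can have several switching thresholds and noted that computing it can be prohibitive. They therefore proposed simpler rules and studied them for a fixed prior as the error probability vanishes. In that limit the time needed to confirm a candidate dominates the time needed to find one, although finding is where the correlation matters. This leaves open whether a tractable rule can be nearly optimal for every dependence structure when both times are counted.

The noiseless version of this question is the min-sum set cover problem. Feige, Lovász, and Tetali [9] showed that it can be approximated within a factor of 4 and that any smaller factor is NP-hard. The same factor was obtained by kernel rounding in [10] and extended to correlated Pandora's boxes in [11]. For static coverage problems, thresholds that depend on a detection probability appear in [12]. None of these settings involves accumulating noisy evidence. In particular, a noiseless search sees only negative answers until it succeeds, so it is just an ordering of the streams. A noisy search can react to partial evidence from all of them.

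This paper settles the question when the streams can be accessed freely. For each pair $(F_0,F_1)$ satisfying the conditions of Section II, the approximation threshold is the constant $\alpha$ above. The benchmark is the best fully adaptive procedure, and the bounds are uniform in the number of streams and in the prior. The threshold approaches the value 4 of [9] as the noise vanishes. For weak Gaussian or symmetric binary signals it approaches 1. In that limit, with rare targets and a small sampling cost, one convex program solves quickest search to first order under every correlation structure.

Several ingredients are borrowed. The convex program is an exponential search model of Koopman's type [13], and Lemma 2(i) is a form of the optimality of one-sided tests used by Lorden [14]. Smoothing a schedule before rounding it comes from [10], [11]. The hard instances combine Feige's partition gadget [15] with the multiscale weighting of [9]. The new steps are a reduction of arbitrary adaptive procedures to deterministic schedules, a sharp smoothing inequality whose kernel is the tail of the ladder height, and a soundness analysis that holds against adaptive noisy sampling.

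## II. PROBLEM FORMULATION

### A. Data Model

There are $n$ sequences with states $\theta\in\{0,1\}^n$, drawn from an arbitrary known prior $\mu$. The state $\theta=0$ is allowed. Given $\theta$, all samples are independent, and those of sequence $i$ have distribution $F_{\theta_i}$. We write

$$\epsilon\triangleq\max_i\mu(\theta_i=1).$$

The distributions $F_0\ne F_1$ are mutually absolutely continuous, with densities $f_0$ and $f_1$. We assume that

$$\xi\triangleq\log\frac{f_0(Y)}{f_1(Y)}$$

has a finite second moment under both, and we set $D_0\triangleq\mathbb E_0\xi$ and $D_1\triangleq-\mathbb E_1\xi$. The letter $A$ denotes a finite constant that depends only on $(F_0,F_1)$ and may change from line to line.

### B. Sampling Model

At each time a procedure either samples a sequence of its choice, or stops and declares an index $\hat\imath$. It may use all past observations and independent randomization, and it may revisit sequences. We denote its stopping time by $\tau$ and its error probability by $P_e\triangleq\mathbb P(\theta_{\hat\imath}=0)$. The numbers of samples that it draws from $F_0$ and $F_1$ are $N_0$ and $N_1$.

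The linear procedures of [1] are a special case, so our lower bounds apply to them. Our upper bound uses free access.

### C. Performance Criterion

We use the Bayesian cost of [1], divided by the cost per sample $c$:

$$J\triangleq\mathbb E\tau+\frac{P_e}{c},\qquad J^*\triangleq\inf J. \tag{1}$$

Let $S_j=\xi_1+\dots+\xi_j$ be the walk formed from the samples of one sequence, and let $\nu=\inf\{j\ge1:S_j>0\}$. Under $F_0$ this time has a finite mean $\bar\nu$. The ladder height $H$ has the law of $S_\nu$ under $F_0$. Define

$$q\triangleq\mathbb P_1(\nu=\infty)=1-\mathbb Ee^{-H},\qquad K\triangleq\frac{\bar\nu}{q}, \tag{2}$$

$$\beta\triangleq\frac1q\int_0^\infty e^{-y/2}\,\mathbb P(H>y)\,dy=\frac{2(1-\mathbb Ee^{-H/2})}{q},\qquad\alpha\triangleq\beta^2. \tag{3}$$

The identity in (2) is a change of measure. Since $0<H<\infty$, we have $K>1$ and $1<\alpha<4$. Throughout, $0<c\le1/K$ and

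$$L\triangleq\frac{\log(1/c)}{D_1}.$$

## III. SEARCH PROCEDURE

### A. Probes

A *probe* draws fresh samples from one sequence and sums their values of $\xi$. It ends in rejection when the sum becomes positive. If the sum of the $j$th probe first falls below $-B_j$, where $B_j\triangleq\log(j^2/c)$, the search stops and declares that sequence.

A *probing rule* decides, initially and after each rejection, which sequence to probe next. It may instead *abandon* the search and declare an arbitrary index. In the *open-ended version* of the rule we set $B_j=\infty$, so that a probe of an $F_1$ sequence lasts forever with probability $q$. For this version, let $R_0$ be the number of probes of $F_0$ sequences, and set

$$Q\triangleq\bar\nu\,\mathbb ER_0+\frac{\mathbb P(\text{abandon})}{c}.$$

**Lemma 1:** Every probing rule satisfies $J\le Q+L+A\log(2+Q)$.

*Proof:* See Appendix A.

### B. Search Plans

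For $x=(x_0,\dots,x_n)\in\mathbb R_+^{n+1}$, write $|x|=\sum_{i\ge0}x_i$ and $\theta\cdot x=\sum_{i\ge1}\theta_ix_i$. Define

$$Z(x)\triangleq\sum_\theta\mu(\theta)\exp\Big(-cx_0-\frac{\theta\cdot x}{K}\Big).$$

Here $x_i$ is the effort spent on sequence $i$, and $x_0$ represents the option of abandoning. A *plan* is a coordinatewise nondecreasing function $x:[0,\infty)\to\mathbb R_+^{n+1}$ with $|x(t)|\le t$. Let

$$\Gamma\triangleq\inf_{\text{plans }x}\int_0^\infty Z(x(t))\,dt. \tag{4}$$

This is a deterministic convex program. The plan $x_0(t)=t$ shows that $\Gamma\le1/c$.

To discretize it, let $M=\lceil c^{-2}\rceil$. For probability vectors $z_1,\dots,z_M$ on $\{0,\dots,n\}$, put $x^j=\bar\nu(z_1+\dots+z_j)$ and

$$\Phi(z)\triangleq\bar\nu\sum_{j=0}^{M-1}Z(x^j)+\frac{Z(x^M)}{c}.$$

**Algorithm 1** Quickest Search for Arbitrary Correlation

1. Use stochastic gradient descent to find $z$ with $\mathbb E\,\Phi(z)\le\min\Phi+1$.
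2. For $j=1,\dots,M$, draw an index $i$ from $z_j$.
   - If $i\ge1$, probe sequence $i$, and stop if the probe declares it.
   - If $i=0$, abandon with probability $c\bar\nu$.
3. If all $M$ rounds have passed, abandon.

**Theorem 1 (Achievability):** For every $n$ and $\mu$, Algorithm 1 has cost

$$J_{\rm alg}\le\Gamma+L+A\log(2+\Gamma). \tag{5}$$

Its first step uses a number of arithmetic operations, and of independent draws from $\mu$, that is polynomial in $n$ and $1/c$.

*Proof:* See Appendix B.

The order of the probes can be drawn before any data are seen. The data only determine when each probe ends and when the search stops.

## IV. PERFORMANCE ANALYSIS

We now compare $\Gamma$ with the cost of an arbitrary procedure. Such a procedure may interrupt tests, interleave sequences, and declare a sequence that it has never sampled.

### A. One-Sided Tests

Let $W_0=0$ and $W_j=H_1+\dots+H_j$, where the $H_j$ are independent copies of $H$. For $a\ge0$, define

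$$g(a)\triangleq\sup_{\ell\ge0}\Big\{1-q\sum_{j\ge0}\mathbb E\big(e^{-W_j}-e^{-\ell}\big)^+-qae^{-\ell}\Big\}. \tag{6}$$

Suppose that $\xi_1,\xi_2,\dots$ are adapted to a filtration, and that each has its $F_0$ law independently of the past. Let $I_j\in\{0,1\}$ be predictable. We call the pair

$$N=\sum_jI_j,\qquad X=\sum_jI_j\xi_j$$

a *selection* if $\mathbb EN<\infty$.

**Lemma 2:** There is a function $\eta(p)$, depending only on $(F_0,F_1)$ and tending to 0 as $p\to0$, such that every selection satisfies

(i) $\mathbb Ee^{-X}\ge g(\mathbb EN/\bar\nu)$;

(ii) $\mathbb E\{-\log(1-p+pe^{-X})\}\le(1+\eta(p))\,p\,\mathbb EN/K$ for $0<p\le1/2$.

*Proof:* See Appendix C.

The next inequality is the source of the constant $\alpha$.

**Lemma 3 (Smoothing):** Let $a:[0,\infty)\to[0,\infty)$ be nondecreasing, and set

$$\tilde a(t)\triangleq\int_0^\infty a\big(te^{-y/2}/\beta\big)\,\mathbb P(H>y)\,dy.$$

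Then

$$\int_0^\infty e^{-\tilde a(t)}\,dt\le\alpha\int_0^\infty g(a(t))\,dt.$$

*Proof:* See Appendix D.

### B. Lower Bound

Fix a procedure with $J<\infty$. Add two auxiliary sequences, $\mathcal X^+$ with law $F_1$ and $\mathcal X^-$ with law $F_0$. The *continued run* never stops, and has three phases.

1. Run the procedure until it declares $\hat\imath$.
2. Sample sequence $\hat\imath$ until the sum of the fresh values of $\xi$ exceeds $\log(1/c)$.
3. Perform open-ended probes forever. Each is independently directed to $\mathcal X^+$ with probability $cK$, and otherwise to $\mathcal X^-$.

Let $\mathbb P_0$ be the reference law under which every sequence, including $\mathcal X^+$, follows $F_0$. Let $S_j$ now be the sum of $\xi$ over the first $j$ samples of the run, regardless of their source. For $t\ge0$, define

$$T_t\triangleq\inf\{j\ge1:S_j>D_0t\}.$$

For $i\ge1$, let $u_i(t)$ be the $\mathbb P_0$-expected number of samples from sequence $i$ up to time $T_t$. Let $u_0(t)$ be the corresponding number of samples in phase 3. Finally, put $A_0=\mathbb E_0\xi^2/D_0^2$ and

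$$J_0\triangleq\mathbb EN_0+P_e/c=J-\mathbb EN_1.$$

**Lemma 4:** The function $u$ is nondecreasing, and $|u(t)|=\mathbb E_0T_t\le t+A_0$. Under $\mathbb P_0$, the expected number of samples from $\mathcal X^+$ up to $T_t$ is $cKu_0(t)$. Under the true law,

$$\int_0^\infty\mathbb P(T_t<\infty)\,dt\le J_0+A\log(2+J_0). \tag{7}$$

*Proof:* See Appendix E.

Thus every procedure yields a deterministic schedule $u$ that does not depend on $\theta$. Smoothing this schedule produces a plan.

**Theorem 2 (Converse):** For every $n$ and $\mu$,

$$\frac\Gamma\alpha\le J^*+A\log(2+J^*). \tag{8}$$

If $\epsilon\le1/2$, then also

$$\frac\Gamma\alpha+L\le(1+A\epsilon)J^*+A\log(2+J^*). \tag{9}$$

*Proof:* See Appendix F.

**Corollary 1 (Approximation Ratio):** For every prior, $J_{\rm alg}\le\alpha J^*+A\log(1/c)$. Moreover, as $\epsilon\to0$ and $c\to0$ at any relative rate, uniformly in $n$ and $\mu$,

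$$(1-o(1))\Big(\frac\Gamma\alpha+L\Big)\le J^*\le J_{\rm alg}\le(1+o(1))(\Gamma+L). \tag{10}$$

In this regime, therefore, $J_{\rm alg}\le(\alpha+o(1))J^*$.

*Proof:* The first claim follows from (5), (8), and $\Gamma,J^*\le1/c$. For the second, $L\to\infty$, so (9) forces $J^*\to\infty$ uniformly. The logarithmic terms in (5) and (9) are then negligible. ∎

## V. COMPUTATIONAL LIMIT

We next show that no efficient method improves on $\alpha$, under standard complexity assumptions.

An instance of *$h$-ary label cover* consists of a regular $h$-uniform hypergraph $(\mathcal V,\mathcal E)$, alphabets $\mathcal A$ and $\mathcal B$, and a map $\pi_{\omega,v}:\mathcal A\to\mathcal B$ for each edge $\omega$ and vertex $v\in\omega$. A labeling $\sigma:\mathcal V\to\mathcal A$ satisfies $\omega$ *strongly* if the $h$ values $\pi_{\omega,v}(\sigma(v))$ all agree. It satisfies $\omega$ *weakly* if two of them agree.

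We use the following result [12, Prop. 3.2]. For every $h\ge2$ and $\delta>0$ there is a fixed alphabet $\mathcal B$ for which it is NP-hard to distinguish these cases:

- **YES:** some labeling strongly satisfies every edge.
- **NO:** no labeling weakly satisfies more than a fraction $\delta$ of the edges.

By taking disjoint copies, we may assume that $k\triangleq|\mathcal V|$ exceeds any given constant.

Fix an integer $m\ge3$ and let $\zeta=\sum_{b=1}^mb^{-2}\le2$. Create one sequence for each triple $(b,v,\sigma)\in\{1,\dots,m\}\times\mathcal V\times\mathcal A$. The prior is generated as follows.

1. Draw a block $b$ with probability $b^{-2}/\zeta$.
2. Draw a uniform edge $\omega$ and a uniform function $w:\mathcal B\to\omega$.
3. Give state 1 to the sequences $(b,v,\sigma)$ with $v\in\omega$ and $w(\pi_{\omega,v}(\sigma))=v$. Give state 0 to all others.

By regularity, each sequence of the drawn block has state 1 with probability $1/k$. Hence $\epsilon\le1/k$. The support has at most $m|\mathcal E|h^{|\mathcal B|}$ points, so the prior can be listed in polynomial time. Set $c=k^{-2}$.

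**Lemma 5:** For every $m\ge3$ there are $h$, $\delta$, and $k_0$ such that, for $k\ge k_0$,

$$\text{YES}\ \Longrightarrow\ J^*\le\frac{Kk}{\zeta}\Big(\frac4\alpha\log m+5\Big), \tag{11}$$

$$\text{NO}\ \Longrightarrow\ J^*\ge\frac{Kk}{\zeta}\big(4\log m-17\big). \tag{12}$$

*Proof:* See Appendix G.

**Theorem 3 (Exact Threshold):** Fix $(F_0,F_1)$ as in Section II, a number $1<\alpha'<\alpha$, and $\epsilon_0>0$. Consider instances whose prior is an explicit list of rational probabilities, with $\epsilon\le\epsilon_0$ and $n^{-2}\le c\le\epsilon_0$.

1. Given such an instance and a rational number $t$, it is NP-hard to distinguish $J^*\le t$ from $J^*>\alpha't$.
2. Suppose that $F_0$ and $F_1$ have finite support and rational probabilities. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized procedure achieves $J\le\alpha'J^*$ on all these instances while computing each action in time polynomial in the input size and the number of samples taken.

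*Proof:* The ratio of the bound in (12) to that in (11) tends to $\alpha$ as $m\to\infty$. Fix $m$ for which it exceeds $\alpha'$. The first claim follows with $t$ a fixed rational multiple of $k$.

For the second claim, force the procedure to stop after $c^{-2}$ samples. By Markov's inequality, this multiplies its cost by at most $1+c$. The realized cost is now at most $c^{-2}+c^{-1}$. Polynomially many simulations therefore estimate its mean to within 1 with high probability. In the YES case this mean is at most $(1+c)\alpha'$ times the bound in (11). In the NO case it is at least the bound in (12). For large $k$ the estimate distinguishes the cases. ∎

**Remark 1:** The constant in (8) is also sharp without any complexity assumption. For the priors above, Jensen's inequality gives $Z(x(t))\ge e^{-ct}\zeta^{-1}\sum_bb^{-2}e^{-y_b}$, where $Kky_b$ is the effort assigned to block $b$. By (17) below,

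$$\Gamma\ge(1-o(1))\frac{Kk}{\zeta}(4\log m-14)\quad\text{as }k\to\infty.$$

On YES instances, (11) then shows that $\Gamma/J^*$ comes arbitrarily close to $\alpha$.

## VI. EXAMPLES

### A. Binary Observations

Suppose that each sample reports the state and is wrong with probability $p\in(0,1/2)$. Then $H=\log\frac{1-p}{p}$ is deterministic, and

$$K=\frac{1-p}{(1-2p)^2},\qquad\alpha=\frac{4}{\big(1+\sqrt{p/(1-p)}\big)^2}.$$

| $p$ | $\to0$ | 0.01 | 0.1 | 0.2 | 0.4 | 0.49 | $\to1/2$ |
|---|---|---|---|---|---|---|---|
| $\alpha$ | 4 | 3.30 | 9/4 | 16/9 | 1.21 | 1.02 | 1 |

### B. Gaussian Observations

The Cauchy–Schwarz inequality applied to (3) gives $\alpha\le\mathbb EH/q=KD_0$. For $F_0=\mathcal N(0,1)$ and $F_1=\mathcal N(d,1)$, the number $1/(KD_0)$ is Siegmund's overshoot factor, which is $1-O(d)$ as $d\downarrow0$ [18]. Hence $\alpha=1+O(d)$.

By (10), if $\epsilon,c\to0$ and then $d\downarrow0$, we obtain

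$$J^*\sim J_{\rm alg}\sim\Gamma+L$$

uniformly over all dependence structures. With free access, this includes the non-homogeneous Markov priors of [1], whatever the signs of their correlations.

## VII. CONCLUSION

Quickest search with free access has been studied under an arbitrary prior. A schedule of one-sided tests, computed from a convex program, is within a factor $\alpha$ of the best adaptive procedure, up to an additive logarithmic term. Approximating the optimal cost within a smaller factor is NP-hard. The factor depends only on the ladder height of the log-likelihood ratio. Noise lengthens the search, but it makes the best search easier to approximate.

## APPENDIX A
## PROOF OF LEMMA 1

We use Lorden's inequality [16] here and below. For a random walk with increments $\xi$ of mean $D>0$, the expected overshoot at the first passage above any level $B\ge0$ is at most $\mathbb E\xi^2/D$. Consequently, the mean passage time is at most $B/D+\mathbb E\xi^2/D^2$.

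The actual run is an initial segment of the open-ended run, so $\mathbb EN_0\le\bar\nu\,\mathbb ER_0$. Under $F_0$, the process $e^{-S_j}$ is a mean-one martingale. By the maximal inequality, the probability that some probe makes a false declaration is at most $\sum_je^{-B_j}\le2c$. Thus $\mathbb EN_0+P_e/c\le Q+2$.

A probe of an $F_1$ sequence with threshold $B$ declares with probability $p_B\ge q$. By Wald's identity and Lorden's inequality, its expected length is at most

$$\frac{p_BB}{D_1}+\frac{\mathbb E_1\xi^2}{D_1^2}\le p_B\Big(\frac B{D_1}+A\Big).$$

Let $R$ be the total number of probes, so that $\mathbb ER\le\mathbb ER_0+1/q\le Q+1/q$. At most one probe declares. Summing over the probes and applying Jensen's inequality gives

$$\mathbb EN_1\le L+\frac2{D_1}\mathbb E\log(1+R)+A\le L+A\log(2+Q).\qquad∎$$

## APPENDIX B
## PROOF OF THEOREM 1

Fix $z$ and $\theta$, and consider the open-ended version of Algorithm 1. If round $j$ is reached, it ends in abandonment or in an endless probe with probability $\bar\nu(cz_{j,0}+\theta\cdot z_j/K)$. Averaging over $\theta$, the run survives $j$ rounds with probability at most $Z(x^j)$. Each round that is reached contributes at most $\bar\nu$ to $Q$. Hence $Q\le\Phi(z)$.

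Now take a plan $x$ whose value in (4) is $G\le1/c$. Fill its jumps by line segments, extend the resulting monotone curve if it is bounded, and parametrize the curve by $|\cdot|$. This gives a plan $\bar x\ge x$ with $|\bar x(t)|=t$. Choose $z$ so that $x^j=\bar x(j\bar\nu)$. Since $Z(\bar x(t))$ is nonincreasing,

$$\bar\nu\sum_{j<M}Z(x^j)\le G+\bar\nu,\qquad Z(x^M)\le\frac G{M\bar\nu}\le c.$$

Thus $\min\Phi\le\Gamma+\bar\nu+1$. Including the randomness of the first step, we get $Q\le\Gamma+\bar\nu+2$. Lemma 1 now yields (5).

It remains to bound the cost of the first step. The function $\Phi$ is an average, over $\theta\sim\mu$, of convex functions of $M(n+1)$ variables. Their partial derivatives are bounded by $\bar\nu M+1/c$, and their domain has diameter at most $\sqrt{2M}$. After $r$ steps of averaged projected stochastic gradient descent, the expected error is at most the diameter times the bound on the gradient norm, divided by $\sqrt r$ [17]. Hence $r=O(nM^4)$ steps suffice, each using one draw from $\mu$. ∎

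## APPENDIX C
## PROOF OF LEMMA 2

For $x\in\mathbb R$, let $\rho=\inf\{j\ge0:x+S_j>0\}$ and define

$$U(x)\triangleq\mathbb E_0\{e^{-x-S_\rho}+\rho/K\}.$$

Lorden's inequality gives $0\le U(x)\le A(1+x^-)$.

Split the walk into ladder cycles. A cycle begun at level $y\le0$ lowers the exponential term by $qe^{-y}$ on average, and it adds $\bar\nu/K=q$ to the second term. Therefore

$$U(x)=e^{-x}-\Delta(x),\qquad\Delta(x)\triangleq q\sum_{j\ge0}\mathbb E\big(e^{-x-W_j}-1\big)^+.$$

The function $\Delta$ is nonnegative and nonincreasing, and it vanishes on $[0,\infty)$.

We claim that $U(x)\le1/K+\mathbb E_0U(x+\xi)$ for all $x$. For $x\le0$ this holds with equality, by conditioning on the first step. Since $\mathbb E_0e^{-\xi}=1$, the case $x=0$ gives $\mathbb E_0\Delta(\xi)=1/K$. For $x>0$, monotonicity gives $\mathbb E_0\Delta(x+\xi)\le1/K$, which proves the claim.

It follows that $U(x+\sum_{i\le j}I_i\xi_i)+\sum_{i\le j}I_i/K$ is a submartingale. It is dominated by the integrable variable $A(1+|x|+\sum_iI_i|\xi_i|)+N$. Hence

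$$U(x)\le\mathbb EU(x+X)+\mathbb EN/K. \tag{13}$$

For (i), set $x=-\ell$, use $U(y)\le e^{-y}$ on the right, and multiply by $e^{-\ell}$. Then take the supremum over $\ell\ge0$.

For (ii), write $\lambda=e^{-x}$. If $\lambda\le p^{-1/4}$, the inequality $-\log(1+y)\le-y+y^2$, valid for $y\ge-1/2$, gives

$$-\log(1-p+p\lambda)\le p(1-U(x))+p^{3/2}.$$

If $\lambda>p^{-1/4}$, the left side is negative, and $U(x)\le A(1+\log\lambda)=o(1)\lambda$ uniformly as $p\to0$. So there is a function $\eta_1(p)\to0$ such that, for all $x$,

$$-\log(1-p+pe^{-x})\le p(1-U(x))+p\,\eta_1(p)(1+e^{-x}).$$

Apply this at $x=X$. On $\{N=0\}$ the last term can be dropped, since $U(0)=1$. Because $\mathbb Ee^{-X}\le1$,

$$\mathbb E\{1+e^{-X};N\ge1\}\le2\,\mathbb P(N\ge1)\le2\,\mathbb EN.$$

Finally, (13) at $x=0$ gives $\mathbb E\{1-U(X)\}\le\mathbb EN/K$. This proves (ii) with $\eta=2K\eta_1$. ∎

## APPENDIX D
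## PROOF OF LEMMA 3

Let $V(\ell)=\sum_{j\ge0}\mathbb P(W_j\le\ell)$. For a number $a\ge0$, let $\ell_a=\min\{\ell\ge0:V(\ell)\ge a\}$, and choose $r_a\in[0,1]$ with

$$(1-r_a)V(\ell_a-)+r_aV(\ell_a)=a.$$

Take an independent variable $\upsilon$, uniform on $(0,1)$. Let $\kappa_a$ count the indices $j\ge0$ for which either $W_j<\ell_a$, or $W_j=\ell_a$ and $\upsilon<r_a$. Then $\kappa_a$ is nondecreasing in $a$, and $\mathbb E\kappa_a=a$. The event $\{\kappa_a>j\}$ depends only on $(\upsilon,W_j)$. Telescoping gives

$$\mathbb Ee^{-W_{\kappa_a}}=1-q\,\mathbb E\sum_{j<\kappa_a}e^{-W_j}=1-q\sum_{j\ge0}\mathbb E\big(e^{-W_j}-e^{-\ell_a}\big)^+-qae^{-\ell_a}\le g(a).$$

For $j\ge1$, put $t_j=\inf\{t:\kappa_{a(t)}\ge j\}$. The pair $(t_j,W_{j-1})$ is independent of $H_j$. Since $e^{-W_\kappa}=\sum_{j>\kappa}(e^{-W_{j-1}}-e^{-W_j})$, integration over $t$ yields

$$\int_0^\infty g(a(t))\,dt\ge qG,\qquad G\triangleq\sum_{j\ge1}\mathbb E\{t_je^{-W_{j-1}}\}. \tag{14}$$

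We may assume that $G<\infty$. Define

$$\varphi(t)\triangleq\sum_{j\ge1}\int_0^{H_j}\mathbb 1\{t_je^{y/2}<t\}\,dy.$$

Since $\sum_j\mathbb P(t_j<s)\le a(s)$, and $t_j$ is independent of $H_j$, we have $\mathbb E\varphi(t)\le\tilde a(\beta t)$.

Let $\chi_1,\chi_2,\dots$ be standard exponential variables, independent of each other and of everything else. Set $s_j=t_je^{\chi_j/2}$ if $\chi_j<H_j$, and $s_j=\infty$ otherwise. The $j$th term of $\varphi(t)$ is the length of an interval starting at zero, and $s_j<t$ exactly when $\chi_j$ lies in that interval. Hence

$$e^{-\varphi(t)}=\mathbb P\big(\inf_js_j\ge t\ \big|\ \upsilon,H_1,H_2,\dots\big).$$

Let $j^*$ be the first index with $\chi_j<H_j$, which is almost surely finite. By Jensen's inequality,

$$\int_0^\infty e^{-\tilde a(\beta t)}dt\le\mathbb E\inf_js_j\le\mathbb Es_{j^*}=\sum_{j\ge1}\mathbb E\{t_je^{-W_{j-1}}\}\;\mathbb E\!\int_0^He^{y/2}e^{-y}dy=\beta qG.$$

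Rescaling $t$ contributes a second factor $\beta$. Comparison with (14) completes the proof. ∎

## APPENDIX E
## PROOF OF LEMMA 4

Under $\mathbb P_0$, the samples listed in time order are i.i.d. and independent of all the randomization. The monotonicity of $u$ is clear, and Lorden's inequality bounds $\mathbb E_0T_t$. Neither $T_t$ nor the endpoints of the probes in phase 3 depend on the coins that direct those probes. This gives the value $cKu_0(t)$.

Now work under the true law, and let $\bar N$ be the number of $F_0$ samples in the continued run. If $\theta_{\hat\imath}=0$, phase 2 has mean length at most $\log(1/c)/D_0+A_0$. If $\theta_{\hat\imath}=1$, phase 2 ends with probability at most $c$, by the maximal inequality.

In phase 3, each probe is endless with probability $cKq$ and uses at most $\bar\nu$ samples from $F_0$ on average. Once entered, this phase therefore contributes at most $1/c$ on average. By concavity, $P_e\log(1/c)\le\log(1+P_e/c)$, and so

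$$\mathbb E\bar N\le\mathbb EN_0+P_e\Big(\frac{\log(1/c)}{D_0}+A_0\Big)+\frac{P_e+c}{c}\le J_0+A\log(2+J_0). \tag{15}$$

Write $S_j=S_j^0+S_j^1$, separating the samples drawn from $F_0$ and $F_1$. Given $\theta$, the process $e^{S^1_j}$ is a mean-one martingale. Hence $\mathbb P(\sup_jS^1_j>y)\le e^{-y}$, and $\mathbb E\sup_{j\ge0}S^1_j\le1$.

For $S^0$ we use the Shiryaev–Roberts statistic. Set $\Psi_0=1$. Put $\Psi_j=1+\Psi_{j-1}e^{-\xi_j}$ if sample $j$ is drawn from $F_0$, and $\Psi_j=\Psi_{j-1}$ otherwise. Then

$$\mathbb E\Psi_j\le1+\mathbb E\bar N,\qquad\Psi_j\ge\exp\Big(\max_{0\le i\le j}S^0_i-S^0_j\Big).$$

Wald's identity gives $\mathbb ES^0_\infty=D_0\mathbb E\bar N$. Fatou's lemma and Jensen's inequality now give

$$\mathbb E\sup_{j\ge0}S_j\le D_0\mathbb E\bar N+\log(1+\mathbb E\bar N)+1.$$

The integral in (7) equals $\mathbb E\sup_{j\ge0}S_j/D_0$, so (15) completes the proof. ∎

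## APPENDIX F
## PROOF OF THEOREM 2

Fix a procedure with $J<\infty$ and a state $\theta$. Under $\mathbb P_0$, select the samples up to $T_t$ that come from $\mathcal X^+$ or from sequences with $\theta_i=1$. By a change of measure and Lemmas 2(i) and 4,

$$\mathbb P(T_t<\infty\mid\theta)=\mathbb E_0e^{-X}\ge g\Big(\frac{\theta\cdot u(t)+cKu_0(t)}{\bar\nu}\Big).$$

Let $v(t)=u(t-A_0)$ for $t\ge A_0$, and $v(t)=0$ otherwise, so that $|v(t)|\le t$. Put $a_\theta(t)=(\theta\cdot v(t)+cKv_0(t))/\bar\nu$, and define

$$x(t)\triangleq\frac1q\int_0^\infty v\big(te^{-y/2}/\beta\big)\,\mathbb P(H>y)\,dy.$$

This function is nondecreasing, and (3) gives $|x(t)|\le t$. It is therefore a plan. Since $qK=\bar\nu$, we have $cx_0(t)+\theta\cdot x(t)/K=\tilde a_\theta(t)$. Lemma 3, the bound $g\le1$, and (7) yield

$$\frac\Gamma\alpha\le\sum_\theta\mu(\theta)\int_0^\infty g(a_\theta(t))\,dt\le A_0+\int_0^\infty\mathbb P(T_t<\infty)\,dt\le J_0+A\log(2+J_0). \tag{16}$$

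This proves (8).

Now suppose that $\epsilon\le1/2$, and return to the original procedure. Let $X_i$ be the sum of $\xi$ over its samples from sequence $i$. Put $\Lambda_\vartheta=\exp(-\sum_i\vartheta_iX_i)$ and $\bar\Lambda=\sum_\vartheta\mu(\vartheta)\Lambda_\vartheta$.

For all $i$ and $j$, we have $\mu(\theta_i=0)\ge1/2$ and $\mu(\theta_j=1\mid\theta_i=0)\le2\epsilon$. By Jensen's inequality, the posterior error probability satisfies

$$\pi_e=\frac1{\bar\Lambda}\sum_{\vartheta:\,\vartheta_{\hat\imath}=0}\mu(\vartheta)\Lambda_\vartheta\ge\frac1{2\bar\Lambda}\exp\Big(-2\epsilon\sum_j|X_j|\Big).$$

Also, $\log\bar\Lambda\le\log\Lambda_\theta+\bar\Lambda/\Lambda_\theta-1$, and a change of measure gives $\mathbb E\{\bar\Lambda/\Lambda_\theta\}\le1$. Wald's identity gives $\mathbb E\log\Lambda_\theta=D_1\mathbb EN_1$ and $\mathbb E\sum_j|X_j|\le A\,\mathbb E\tau$. Therefore

$$\log\frac1{P_e}\le\mathbb E\log\frac1{\pi_e}\le\log2+A\epsilon J+D_1\mathbb EN_1.$$

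Since $P_e\le cJ$, this gives $L\le\mathbb EN_1+A\epsilon J+A\log(2+J)$. Adding (16) and letting $J\downarrow J^*$ proves (9). ∎

## APPENDIX G
## PROOF OF LEMMA 5

*1) The YES case.* Let $\sigma^*$ strongly satisfy all edges. Exactly one of the $mk$ sequences $(b,v,\sigma^*(v))$ has state 1, and we call it the target. Give each of these sequences the score $b^{-2}e^{-X}$, where $X$ is the sum of $\xi$ over its samples so far. Consider the open-ended rule that always probes the sequence of highest score.

Generate the samples of all sequences in advance. Condition on $\theta$, and let the target lie in block $b$. Let $\bar S$ be the overall maximum of the target's walk. Decomposing at its last ladder epoch and changing measure gives

$$\mathbb P(\bar S\in dy)=qe^{-y}\sum_{j\ge0}\mathbb P(W_j\in dy).$$

By (3), $\sum_{j\ge0}\mathbb Ee^{-W_j/2}=2/(\beta q)$. Hence $\mathbb Ee^{\bar S/2}=2/\beta$.

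The target's score never falls below $b^{-2}e^{-\bar S}$. An $F_0$ sequence in block $b'$ therefore receives its $(j+1)$st probe only if

$$b'\le b\,e^{(\bar S-W_j)/2}.$$

Here $W_j$ is the $j$th ladder level of that sequence, which is independent of $\bar S$. Summing over $j$, over $b'$, and over the $k$ candidates in each block gives

$$\mathbb E\{R_0\mid\theta\}\le kb\cdot\frac2\beta\cdot\frac2{\beta q}=\frac{4kb}{\alpha q}.$$

Averaging over $b$ yields $Q\le\frac{4Kk}{\alpha\zeta}(1+\log m)$. For fixed $m$, the remaining terms in Lemma 1 are $O(\log k)$. This proves (11).

*2) An allocation bound.* For $2\le s\le m$, let

$$\psi(s)\triangleq\min\Big\{\sum_{b=1}^mb^{-2}e^{-y_b}:\ y_b\ge0,\ \sum_by_b\le s\Big\}.$$

We claim that

$$\int_2^m\psi(s)\,ds\ge4\log m-14. \tag{17}$$

Take $\lambda=4/s^2$ and let $\phi(z)=\min_{y\ge0}(z^{-2}e^{-y}+\lambda y)$. This function is decreasing. It equals $\lambda(1+2\log\frac s{2z})$ for $z\le s/2$, and $z^{-2}$ otherwise. Thus

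$$\psi(s)\ge\int_1^m\phi(z)\,dz-\lambda s=\frac4s-\frac1m-\frac{12+8\log(s/2)}{s^2}.$$

Integration over $s$ gives (17).

*3) The NO case.* Take any procedure with $J<\infty$ and form its continued run. Fix $t$ such that $s\triangleq(t+A_0)/(Kk)$ lies in $[2,m]$. For large $k$, every such $s$ corresponds to some $t\ge0$. Let $Kky_b$ be the sum of $u_i(t)$ over block $b$. By Lemma 4,

$$\sum_by_b\le s,\qquad\mathbb E_0T_t\le mKk.$$

Fix a block $b$. Work under $\mathbb P_0$ together with an independent uniform edge $\omega$. For $v\in\omega$ and $r\in\mathcal B$, define *group* $(v,r)$ as the set of sequences $(b,v,\sigma)$ with $\pi_{\omega,v}(\sigma)=r$. Let $X_{v,r}$ be the sum of $\xi$ over the samples from this group up to $T_t$. Let $X^+$ be the corresponding sum for $\mathcal X^+$. Changing measure and averaging over $w$ gives

$$\mathbb P(T_t<\infty\mid b)=\mathbb E_0\Big\{e^{-X^+}\prod_{r\in\mathcal B}\frac1h\sum_{v\in\omega}e^{-X_{v,r}}\Big\}. \tag{18}$$

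Say that $\omega$ has a *collision* if two groups $(v,r)$ and $(v',r)$ with $v\ne v'$ have both been sampled by time $T_t$. Let $\Omega$ be the event that $\omega$ has no collision and that $\mathcal X^+$ has not been sampled by that time. On $\Omega$, the integrand of (18) equals

$$\Lambda\triangleq\prod_{v\in\omega,\ r\in\mathcal B}\Big(1-\frac1h+\frac1he^{-X_{v,r}}\Big).$$

This is a mixture of stopped likelihood ratios, so $\mathbb E_0\Lambda\le1$. By regularity, the groups together receive $(h/k)Kky_b$ samples on average. Applying Lemma 2(ii) to each group, conditionally on $\omega$, gives

$$\mathbb E_0\{-\log\Lambda\}\le(1+\eta(1/h))\,y_b. \tag{19}$$

We next bound $\gamma\triangleq\mathbb P_0(\Omega^c)$. The sequence $\mathcal X^+$ is sampled with probability at most $cK\,\mathbb E_0T_t\le mK^2/k$. Let $\mathcal L(v)$ be the set of labels $\sigma$ for which $(b,v,\sigma)$ has been sampled by time $T_t$. Then $\mathbb E_0\sum_{v\in\omega}|\mathcal L(v)|\le hmK$. This sum therefore exceeds $\delta^{-1/3}$ with probability at most $hmK\delta^{1/3}$.

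For a fixed run, label each vertex independently and uniformly from its list, or arbitrarily if the list is empty. An edge that has a collision and satisfies $\sum_{v\in\omega}|\mathcal L(v)|\le\delta^{-1/3}$ is then weakly satisfied with probability at least $\delta^{2/3}$. In the NO case, such edges thus form a fraction at most $\delta^{1/3}$ of all edges. Hence

$$\gamma\le\frac{mK^2}{k}+(1+hmK)\,\delta^{1/3}. \tag{20}$$

Jensen's inequality on $\Omega^c$ gives $\mathbb E_0\{\log\Lambda;\Omega^c\}\le\gamma\log(1/\gamma)$. Jensen's inequality on $\Omega$, combined with (18) and (19), then gives

$$\mathbb P(T_t<\infty\mid b)\ge\mathbb E_0\{\Lambda;\Omega\}\ge(1-\gamma)\exp\Big(-\frac{(1+\eta(1/h))y_b+\gamma\log(1/\gamma)}{1-\gamma}\Big).$$

Recall that $y_b\le m$. Choose $h$ large, then $\delta$ small, and then $k_0$ large. By (20), the last expression is then at least $e^{-y_b}-1/m$, uniformly over procedures, blocks, and the values of $t$ considered. Averaging over $b$ gives

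$$\mathbb P(T_t<\infty)\ge\frac{\psi(s)}{\zeta}-\frac1m.$$

By (7), (17), and $\zeta\le2$,

$$J+A\log(2+J)\ge\frac{Kk}{\zeta}(4\log m-16).$$

Increasing $k_0$ if necessary yields (12). ∎
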